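# More Informative Than Greedy

Claude

*Autonomous unpublished manuscript*

## Abstract

Is $1-1/e$ the best guarantee an efficient algorithm can give for choosing the $k$ most informative observations of a Gaussian process? We show that it is not, and we determine the right constant. The optimal approximation ratio for maximizing the information gain $\log\det(I+K_A)$ under a cardinality constraint is
$$\rho=\min_{s>1}\frac{2\ln s-1+1/s}{\ln(s^2-s+1)}=0.786\ldots$$
Our algorithm, Discount-and-Round, achieves $\rho-\epsilon$ deterministically for every positive semidefinite matrix $K$. A randomized variant does so in time *nearly linear* in the number of data points and polynomial in $k$. Conversely, no polynomial-time algorithm achieves $\rho+\epsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even for the squared exponential kernel. The same reduction shows that the known factors $e^k$ for determinant maximization and $e$ for D-optimal design are asymptotically optimal.

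## Introduction

Kernel methods and spatial models can rarely afford to use every available observation. They work instead with a small subset, chosen to reveal as much as possible about the underlying function. Consider a Gaussian process on $V=\{1,\dots,n\}$ with covariance matrix $\Sigma$ and noise variance $\sigma^2$, and put $K=\sigma^{-2}\Sigma$. Up to a factor $1/2$, the *information gain* from observing $A\subseteq V$ is
$$f(A)=\ln\det(I+K_A),$$
where $K_A$ is the principal submatrix indexed by $A$. Given a budget $1\le k\le n$, the task is to find
$$A^*=\operatorname{argmax}_{A:\,|A|= k} f(A).\tag{1}$$
This problem appears as active set selection in nonparametric learning, as Bayesian D-optimal design in statistics, and as antenna selection in communications.

The function $f$ is monotone and submodular (Krause and Guestrin 2005), so the greedy algorithm gives a $(1-1/e)$ approximation (Nemhauser, Wolsey, and Fisher 1978). Mirzasoleiman et al. (2015), whose first application is problem (1), showed that Stochastic-Greedy keeps this guarantee up to $\epsilon$ with $O(n\log(1/\epsilon))$ function evaluations.

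Work on fast algorithms takes $1-1/e\approx0.632$ as its target because that ratio is optimal for value oracles (Nemhauser and Wolsey 1978) and for maximum coverage (Feige 1998). Neither lower bound applies to (1), however, where each observation contributes only a rank-one update. What, then, is the best ratio for information gain? And can it be reached without giving up a nearly linear dependence on $n$?

In this paper, we answer both questions. For $c\ge0$, write $c=s(s-1)$ with $s\ge1$, and define
$$C(c)=2\ln s-1+\frac1s,\qquad \rho=\inf_{c>0}\frac{C(c)}{\ln(1+c)}=0.786\ldots\tag{2}$$
These quantities have a geometric meaning. Take $k$ vectors of squared length $c$ in $\mathbb R^k$. If they are orthogonal, their information gain is $\ln(1+c)$ per vector. If their directions are random, it tends to $C(c)$ per vector as $k$ grows (Verdú and Shamai 1999). We show that an efficient algorithm never has to lose more than the worst ratio between these two values, and that this loss cannot be avoided.

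## Related Work

The running time of $(1-1/e-\epsilon)$ approximations for general monotone submodular functions is by now well understood. Nearly linear or linear query bounds are known for a cardinality constraint (Badanidiyuru and Vondrák 2014; Mirzasoleiman et al. 2015). For matroids, Terao (2026) recently obtained a nearly linear bound, building on Buchbinder and Feldman (2024).

**Determinantal Objectives:** To our knowledge, no worst-case ratio above $1-1/e$ was known for (1). Better ratios hold under curvature or conditioning assumptions (Sharma, Kapoor, and Deshpande 2015; Sviridenko, Vondrák, and Ward 2017). Nikolov (2015) approximates the largest $k\times k$ principal minor within $e^{k}$. Applied to $I+K$, this gives additive error $k$ in (1), which says nothing when $f(A^*)\le k$. Singh and Xie (2018) obtain a factor $e$ for D-optimal design. On the negative side, determinant maximization was known to be hard within $\alpha^k$ for some constant $\alpha>1$ (Koutis 2006; Çivril and Magdon-Ismail 2013; Di Summa et al. 2015).

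**Our Approach:** We maximize a concave function that *underestimates* what rounding will deliver, in the spirit of the convex rounding of Dughmi, Roughgarden, and Yan (2011). Its formula is modeled on the asymptotic capacity formulas of random matrix theory (Tulino and Verdú 2004).

Saddle-point relaxations analyzed through stable polynomials are due to Nikolov and Singh (2016), Anari and Oveis Gharan (2017), and Straszak and Vishnoi (2017). We use an inequality of Anari and Oveis Gharan directly. We round with the sampling scheme of Sampford (1967), derandomize by conditional expectations as Nikolov does, and speed up the algorithm with the reweighting method of Clarkson (1995).

The lower bound starts from Feige's coverage instances. Barman, Fawzi, and Fermé (2021) also build on Feige's approach, to obtain tight Poisson ratios for concave coverage functions. The new step here is to replace each set by a randomly rotated orthonormal basis of a subspace. The rotation ensures that only the number of vectors taken from each basis matters.

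## Discount-and-Round Algorithm

We first present the deterministic algorithm and then combine it with random sampling. The entries of $K$ are rationals of at most $b$ bits, and we assume $\Lambda=\max_iK_{ii}>0$. Note that $\ln(1+\Lambda)\le f(A^*)\le k\ln(1+\Lambda)$.

For the analysis, write $K$ as the Gram matrix of $v_1,\dots,v_n\in\mathbb R^d$ with $d\le n$. Then $f(A)=\ln\det(I+\sum_{i\in A}v_iv_i^\top)$. The algorithms need only $K$, since $\det(I+\sum_ix_iv_iv_i^\top)=\det(I+\operatorname{diag}(x)K)$.

### Discounting

Let $Y=\{y\in[0,1]^n:\sum_iy_i=k\}$. The obvious relaxation $\ln\det(I+\sum_iy_iv_iv_i^\top)$ overvalues spread-out solutions. On many orthogonal vectors of squared length $c$ it approaches $kc$, although every feasible set has value $k\ln(1+c)$.

To correct this, we let an adversary discount observation $i$ by a factor $u_i$ at a price $y_i\,\omega(u_i)$, where $\omega(u)=u-1-\ln u\ge0$. Define
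$$H(y,u)=\ln\det\Big(I+\sum_iy_iu_iv_iv_i^\top\Big)+\sum_iy_i\,\omega(u_i),\qquad L(y)=\inf_{u>0}H(y,u).$$
The function $L$ is an infimum of concave functions of $y$, so it is concave. The price is chosen to satisfy two identities, both checked by differentiation:
$$\min_{u>0}\,[au+\omega(u)]=\ln(1+a),\qquad \min_{u>0}\,[\ln(1+cu)+\omega(u)]=C(c).\tag{3}$$
The minimizers are $u=1/(1+a)$ and $u=1/s$, respectively. The first identity removes the overvaluation. The second determines what we lose on an integral solution.

To round $y\in Y$, let $F_1=\{i:y_i=1\}$ and $F=\{i:0<y_i<1\}$, and put $w_i=y_i/(1-y_i)$ for $i\in F$. *Sampford's distribution* $\nu_y$ chooses $F_1\cup S$, where $S\subseteq F$ and $|S|=k-|F_1|$, with probability proportional to
$$\prod_{i\in S}w_i\cdot\sum_{j\in S}(1-y_j).$$
If $F=\emptyset$, it chooses $F_1$.

> **Algorithm 1: Discount-and-Round**
>
> **Input:** $K\succeq0$, $k\in\{1,\dots,n\}$, $\delta\in(0,1]$.
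> **Output:** A set $A\subseteq V$ with $|A|=k$.
>
> 1. Compute rational $y\in Y$ and $u\in(0,1]^n$ with $\max_{z\in Y}H(z,u)\le L(y)+\delta$.
> 2. Let $R$ be a random set with distribution $\nu_y$.
> 3. For $i=1,\dots,n$, condition further on $i\in R$ or on $i\notin R$. Among the choices of positive probability, take one that maximizes the conditional expectation of $\det(I+K_R)$.
> 4. Return the set $A$ determined by these choices.

Our first theorem bounds the value of the output in terms of the spectrum of an optimal solution.

**Theorem 1.** *Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $K_{A^*}$. Discount-and-Round runs in deterministic time $\operatorname{poly}(n,b,\log(1/\delta))$ and returns a set $A$ with*
$$f(A)\ \ge\ \sum_{j=1}^kC(\lambda_j)-\delta\ \ge\ \rho f(A^*)-\delta.$$

Any $\delta\le\epsilon\ln(1+\Lambda)$ gives a $(\rho-\epsilon)$ approximation. All proofs appear in the analysis section.

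### Discounting with Random Sampling

Algorithm 1 reads all of $K$. To avoid this, we run it on small random pools and use each solution to find elements that the pool should have contained. A solution $(y,u)$ on a pool $P$ defines a posterior covariance and posterior variances
$$W=\Big(I+\sum_{j\in P}y_ju_jv_jv_j^\top\Big)^{-1},\qquad a_i=v_i^\top Wv_i\quad(i\in V).$$
With $\Delta=\operatorname{diag}(y_ju_j)_{j\in P}$, the Woodbury identity gives
$$a_i=K_{ii}-K_{iP}\Delta(I+K_P\Delta)^{-1}K_{Pi}.$$
Each variance therefore takes time polynomial in $|P|$ and the precision.

> **Algorithm 2: Discount-and-Round with sampled pools**
>
> **Input:** $K\succeq0$, $k\in\{1,\dots,n\}$, $\epsilon\in(0,1/4)$.
> **Output:** A set $A\subseteq V$ with $|A|=k$.
>
> 1. Give every element weight $1$.
> 2. Repeat $T=\lceil3k\ln n\rceil+1$ times:
>    - Draw $N$ elements independently, in proportion to their weights. Let $P$ consist of these elements and $1,\dots,k$.
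>    - Run Algorithm 1 on $K_P$, and compute $a_i$ for all $i\in V$.
>    - Let $\theta$ be the $k$-th largest value of $a_i$ over $i\in P$.
>    - Double the weight of every $i\notin P$ with $a_i>(1+\epsilon)\theta$.
> 3. Return the best set found.

The parameters $N$ and $\delta$ are fixed in the analysis.

**Theorem 2.** *Given access to the entries of $K$, Algorithm 2 runs in time $n\cdot\operatorname{poly}(k,b,1/\epsilon,\log n)$ and returns a set $A$ with $\mathbf E[f(A)]\ge(\rho-3\epsilon)f(A^*)$.*

## Hardness Results

In this section, we ask whether any efficient algorithm can do better than $\rho$, what the answer implies for other determinantal problems, and whether greedy already attains $\rho$.

**Information Gain.** The function $C$ in Theorem 1 is optimal at every signal-to-noise ratio $c$.

**Theorem 3.** *Fix a rational $c>0$ and $\eta>0$. It is NP-hard, under randomized reductions, to distinguish*
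$$f(A^*)\ge k(\ln(1+c)-\eta)\qquad\text{from}\qquad f(A^*)\le k(C(c)+\eta).$$
*Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm for (1) has expected ratio $\rho+\epsilon$ for a constant $\epsilon>0$. This remains true for the kernel $\Sigma_{ij}=\exp(-\|e_i-e_j\|^2/h^2)$ on unit vectors $e_i$, when $h$ and $\sigma$ are part of the input.*

**Determinant Maximization.** Taking $c$ large shows that the guarantees of Nikolov (2015) and of Singh and Xie (2018) cannot be improved.

**Corollary 4.** *Fix $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates $\max_{|A|=k}\det(K_A)$ within a factor $e^{(1-\epsilon)k}$, even when $K$ is the Gram matrix of vectors in $\mathbb R^k$. In particular, the D-optimal design objective $\det(\sum_{i\in A}v_iv_i^\top)^{1/d}$ cannot be approximated within any constant factor smaller than $e$.*

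**The Greedy Algorithm.** A sharper analysis of greedy cannot reach $\rho$. The same holds for lazy greedy, which makes the same choices.

**Proposition 5.** *On some instances of (1), the greedy algorithm returns a set of value less than $0.776\,f(A^*)$.*

## Conclusion

The approximability of Gaussian information gain under a cardinality constraint is $\rho=0.786\ldots$, and this ratio can be approached in time nearly linear in the size of the data. The lower bound also determines the base of the exponential for determinant maximization.

The results are theoretical. Our dependence on $k$ is a large polynomial, and we make no claim of practical speed relative to Stochastic-Greedy. Reducing that dependence, and finding solutions of ratio $\rho$ under a matroid constraint, are natural next questions.

## Appendix, Analysis

We write $w^S=\prod_{i\in S}w_i$ and
$$\mathrm{KL}(y\|x)=y\ln\frac yx+(1-y)\ln\frac{1-y}{1-x},$$
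with the usual conventions at $0$ and $1$.

The polynomial $\det(I+\sum_ix_iv_iv_i^\top)=\sum_J\det(K_J)x^J$ is affine in each variable. So if $R$ contains each $i$ independently with probability $x_i$, then
$$\mathbf E\det(I+K_R)=\det\Big(I+\sum_ix_iv_iv_i^\top\Big).\tag{4}$$

### The approximation guarantee

The first lemma bounds the loss from discounting.

**Lemma 6.** *If $K_S$ has eigenvalues $\lambda_j$, then $L(\mathbf 1_S)\ge\sum_jC(\lambda_j)\ge\rho f(S)$.*

*Proof.* Fiedler (1971) showed that Hermitian matrices $B,B'$ with eigenvalues $\beta_i,\beta'_i$ satisfy $\det(B+B')\ge\min_\pi\prod_i(\beta_i+\beta'_{\pi(i)})$, where $\pi$ ranges over permutations. Apply this to $\operatorname{diag}(1/u_i)_{i\in S}$ and $K_S$, and multiply by $u^S$. For some $\pi$ we obtain
$$H(\mathbf 1_S,u)\ge\sum_{i\in S}\big[\ln(1+u_i\lambda_{\pi(i)})+\omega(u_i)\big]\ge\sum_jC(\lambda_j),$$
where the last step is (3). Finally, $C(\lambda)\ge\rho\ln(1+\lambda)$ and $f(S)=\sum_j\ln(1+\lambda_j)$. ∎

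Next we show that rounding loses nothing. A real polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. We use three standard facts (see Wagner 2011):

- Elementary symmetric polynomials are stable.
- The polynomial $\det(\operatorname{diag}(z)+B)$ is stable for every real symmetric $B$.
- Products, positive rescalings of variables, and nonzero derivatives in nonnegative directions preserve stability.

For a polynomial $p$ with nonnegative coefficients, let $\operatorname{Cap}_y(p)=\inf_{z>0}p(z)/\prod_iz_i^{y_i}$. The following inequality is due to Anari and Oveis Gharan (2017); see also Gurvits and Leake (2021). If $p=\sum_Sp_Sz^S$ and $q=\sum_Sq_Sz^S$ are multiaffine stable polynomials with nonnegative coefficients, then for every $y\in[0,1]^n$,
$$\sum_Sp_Sq_S\ \ge\ \prod_iy_i^{y_i}(1-y_i)^{1-y_i}\cdot\operatorname{Cap}_y(p)\operatorname{Cap}_y(q).\tag{5}$$

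**Lemma 7.** *For every $y\in Y$, we have $\mathbf E_{R\sim\nu_y}\det(I+K_R)\ge e^{L(y)}$.*

*Proof.* We need two known properties of $\nu_y$: it has marginals $y$, and its generating polynomial $q(z)=\mathbf E[z^R]$ is stable (Sampford 1967; Brändén and Jonasson 2012). We include the short verifications. Both are trivial if $F=\emptyset$.

Otherwise, let $k'=k-|F_1|$. For $S\subseteq F$ of size $k'$, put
$$r(S)=\sum_{j\in S}(1-y_j)=\sum_{j\in F\setminus S}y_j.$$
Fix $i\in F$. Using $(1-y_j)w_j=y_j$, both $(1-y_i)\sum_{S\ni i}w^Sr(S)$ and $y_i\sum_{S\not\ni i}w^Sr(S)$ equal
$$y_i\sum_{J\subseteq F\setminus\{i\},\ |J|=k'-1}w^J\sum_{j\in F\setminus(J\cup\{i\})}y_j.$$
Hence $\Pr[i\in R]=y_i$. Also, $\sum_Sr(S)z^S$ is the derivative in direction $y$ of the elementary symmetric polynomial of degree $k'+1$ on $F$. Rescaling by $w$ and multiplying by $z^{F_1}$ shows that $q$ is stable.

By Jensen's inequality, $q(z)\ge\prod_iz_i^{y_i}$ for $z>0$. Thus $\operatorname{Cap}_y(q)\ge1$.

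Now let
$$p(z)=\sum_S\det(I+K_S)z^S=\det(I+K)\,\det\big(\operatorname{diag}(z)+(I+K)^{-1}\big),$$
which is also stable. Given $z>0$, put $x_i=z_i/(1+z_i)$. By (4), $p(z)=\det(I+\sum_ix_iv_iv_i^\top)\prod_i(1+z_i)$. Therefore
$$\ln\Big[p(z)\prod_i\frac{y_i^{y_i}(1-y_i)^{1-y_i}}{z_i^{y_i}}\Big]=\ln\det\Big(I+\sum_ix_iv_iv_i^\top\Big)+\sum_i\mathrm{KL}(y_i\|x_i).\tag{6}$$
Deleting the indices with $y_i=0$ can only decrease the right side. For the other indices, put $u_i=x_i/y_i$. Since $(1-y_i)\ln\frac{1-y_i}{1-x_i}\ge x_i-y_i$, we have $\mathrm{KL}(y_i\|x_i)\ge y_i\,\omega(u_i)$.

So (6) is at least $H(y,u)\ge L(y)$ for every $z>0$. The lemma follows from (5). ∎

**Proof of Theorem 1.** Step 1 ensures $L(y)\ge L(\mathbf 1_{A^*})-\delta$. Step 3 never decreases the conditional expectation, so Lemma 7 gives $f(A)\ge L(y)$. Lemma 6 then gives the guarantee. It remains to implement the two steps.

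*Step 1.* We have $\partial H/\partial u_i=y_i(a_i+1-1/u_i)$, where $0\le a_i\le\Lambda$ is the posterior variance at $(y,u)$. The infimum defining $L$ is therefore attained in the box $[1/(2+\Lambda),1]^n$.

The function $H$ is concave in $y$. It is convex in the variables $\ln u_i$, because the determinant is a polynomial in $u$ with nonnegative coefficients. On $Y$ and the box, its Lipschitz constant is at most $2^{\operatorname{poly}(b,\log n)}$.

The ellipsoid method (Grötschel, Lovász, and Schrijver 1988) can thus evaluate the concave function $L(y)$, and the function $\max_zH(z,u)$, which is convex in $\ln u$. It can then optimize each within $\delta/2$ in the stated time. The two optimal values coincide by the minimax theorem, which gives Step 1.

*Step 3.* Each conditional expectation is a ratio. After expanding the factor $\sum_{j\in S}(1-y_j)$, its numerator and denominator are linear combinations of at most $n$ sums of the form
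$$\sum_{S\subseteq F',\ |S|=r}w^S\det(B_{J\cup S}).$$
Here $B$ is $I+K$ or $I$, the set $J$ contains the forced elements, and $F'$ contains the undecided ones. Such a sum equals $\det(B_J)$ times the coefficient of $z^r$ in $\det(I+z\operatorname{diag}(w)B')$, where $B'$ is the Schur complement of $B_J$ in $B_{J\cup F'}$. It can be computed exactly in polynomial time. ∎

### The sampled pools

Choose $\delta\le1$ so that
$$\delta+\sqrt\delta\,(1+2k^2\Lambda^2)\le\epsilon\ln(1+\Lambda).$$
This is possible with $\log(1/\delta)=O(b+\log(k/\epsilon))$. In each iteration, extend $y$ by zeros outside $P$, and let $Z\subseteq P$ consist of $k$ elements with the largest variances $a_i$.

**Lemma 8.** *If an iteration doubles no element of $A^*$, then it finds a set of value at least $(\rho-2\epsilon)f(A^*)$.*

*Proof.* Let $\Omega=\operatorname{tr}W-d-\ln\det W\ge0$. Concavity gives $\ln\det B\le\operatorname{tr}(WB)-d-\ln\det W$ for every $B\succ0$. Substituting this in $H(\mathbf 1_{A^*},\cdot)$ and using (3),
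$$L(\mathbf 1_{A^*})\le\Omega+\sum_{i\in A^*}\ln(1+a_i).$$
Every $i\in A^*\setminus P$ has $\ln(1+a_i)\le(1+\epsilon)\ln(1+\theta)$. Compare $A^*\cap P$ with the $|A^*\cap P|$ largest variances in $Z$, and compare $A^*\setminus P$ with the rest of $Z$. This gives
$$L(\mathbf 1_{A^*})\le(1+\epsilon)\Big(\Omega+\sum_{i\in Z}\ln(1+a_i)\Big).\tag{7}$$

To bound the right side, let $g(\gamma)=H(y+\gamma(\mathbf 1_Z-y),u)$ for $\gamma\in[0,1]$. We have $\partial H/\partial y_i=u_ia_i+\omega(u_i)$ and $\sum_iy_iu_ia_i=d-\operatorname{tr}W$. Hence, by (3),
$$g(0)+g'(0)=\Omega+\sum_{i\in Z}\big[u_ia_i+\omega(u_i)\big]\ge\Omega+\sum_{i\in Z}\ln(1+a_i).$$

Along this segment, the matrix inside the determinant is at least $I$, and its derivative has Frobenius norm at most $2k\Lambda$. So $g''\ge-4k^2\Lambda^2$. Step 1 of Algorithm 1 gives $g(\gamma)\le L(y)+\delta\le g(0)+\delta$ for all $\gamma$. Taking $\gamma=\sqrt\delta$ yields $g'(0)\le\sqrt\delta(1+2k^2\Lambda^2)$, and therefore
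$$g(0)+g'(0)\le L(y)+\epsilon f(A^*).$$

With (7) and Lemma 6, this gives $L(y)\ge(\rho-2\epsilon)f(A^*)$. The rounded set has value at least $L(y)$. ∎

The next lemma uses a consequence of ridge leverage score sampling (Alaoui and Mahoney 2015; Musco and Musco 2017). Let $X=\sum_ix_iv_iv_i^\top$ with $x\ge0$, let $W=(I+X)^{-1}$, and let $0<\eta<1$. Then some nonnegative combination $\tilde X$ of $O(\eta^{-2}(1+\operatorname{tr}WX)\log 2n)$ of the matrices $v_iv_i^\top$ satisfies
$$(1-\eta)(I+X)\preceq I+\tilde X\preceq(1+\eta)(I+X).$$

**Lemma 9.** *For some $N=\operatorname{poly}(k,b,1/\epsilon,\log n)$, the following holds in each iteration with probability at least $1-\epsilon/T$: the elements to be doubled carry at most a $1/(3k)$ fraction of the total weight.*

*Proof.* Take $X=\sum_iy_iu_iv_iv_i^\top$ and $\eta=\epsilon/5$. Lemma 7 implies $L(y)\le f(A^*)$, so
$$\operatorname{tr}WX\le\ln\det(I+X)\le H(y,u)\le L(y)+1\le k\ln(1+\Lambda)+1.$$
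Thus $\tilde X$ has at most $r=\operatorname{poly}(k,b,1/\epsilon,\log n)$ rank-one terms, each of trace at most $2(1+k\Lambda)$. Round each of these traces down to a multiple of $\eta/r$. Then
$$(1-2\eta)(I+X)\preceq I+\tilde X\preceq(1+\eta)(I+X).$$
Moreover, $\tilde X$ now belongs to a family $\mathcal X$ that does not depend on the sample and satisfies $\ln|\mathcal X|=\operatorname{poly}(k,b,1/\epsilon,\log n)$.

Put $\tilde a_i=v_i^\top(I+\tilde X)^{-1}v_i$, so that $a_i/(1+\eta)\le\tilde a_i\le a_i/(1-2\eta)$. Consider the set
$$\{i\notin Z:\ \tilde a_i>\theta/(1-2\eta)\}.$$
It is disjoint from $P$. It contains every doubled element, because $(1+\eta)/(1-2\eta)\le1+\epsilon$.

There are at most $Q=|\mathcal X|(n+1)n^k$ sets of this form. A fixed set with more than a $1/(3k)$ fraction of the weight is missed by all $N$ draws with probability at most $e^{-N/(3k)}$. By a union bound, any $N\ge 3k\ln(QT/\epsilon)$ suffices. ∎

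**Proof of Theorem 2.** With probability at least $1-\epsilon$, the conclusion of Lemma 9 holds in every iteration. The final total weight is then at most $ne^{T/(3k)}$.

If every iteration doubled an element of $A^*$, some weight would reach $2^{T/k}>ne^{T/(3k)}$. Hence Lemma 8 applies to some iteration, and
$$\mathbf E f(A)\ge(1-\epsilon)(\rho-2\epsilon)f(A^*)\ge(\rho-3\epsilon)f(A^*).$$
Each iteration solves one instance on at most $N+k$ elements and computes $n$ variances, which gives the running time. ∎

### The lower bound

We start from the hardness of maximum coverage (Feige 1998), in the form given by Feige, Lovász, and Tetali (2004). An instance is a family of $M$ subsets of a universe $U$, all of the same size $q$. Put $t=|U|/q$. For every constant $\xi>0$, it is NP-hard to distinguish the following two cases.

- **Yes:** some $t$ of the sets partition $U$.
- **No:** for every $j\ge0$, any $j$ of the sets leave at least a fraction $e^{-j/t}-\xi$ of $U$ uncovered.

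Their statement has $(1-1/t)^j$ in place of $e^{-j/t}$, with $j$ up to an arbitrary constant multiple of $t$. The version above follows because the bound is vacuous for $j>t\ln(1/\xi)$, and instances with bounded $t$ can be solved by enumeration.

Throughout, $c=s(s-1)$ with $s>1$. The letter $E$ ranges over the family, and $p$ is a uniformly random point of $U$. We first turn the No condition into a bound on logarithms.

**Lemma 10.** *In a No instance, let $\beta_E\ge0$ satisfy $\frac1t\sum_E\beta_E\le s-1$, and put $Z_p=\frac1s+\sum_{E\ni p}\beta_E$. Then*
$$\mathbf E_p\ln Z_p\le\frac1s-1+\frac1t\sum_E\ln(1+\beta_E)+s\sqrt{2\pi\xi}.$$

*Proof.* For $r>0$, define
$$\Psi(r)=\frac rs+\frac1t\sum_E(1-e^{-r\beta_E}).$$
Choose each set $E$ independently with probability $1-e^{-r\beta_E}$. The expected uncovered fraction is $\mathbf E_p\exp(-r\sum_{E\ni p}\beta_E)$. The No condition and Jensen's inequality therefore give
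$$\mathbf E_pe^{-rZ_p}\ge e^{-\Psi(r)}-\xi e^{-r/s}.$$
Also $\mathbf E_pZ_p\le s$, so $\mathbf E_pe^{-rZ_p}\ge1-sr\ge e^{-\Psi(r)}-sr$. Combining the two bounds,
$$e^{-\Psi(r)}-\mathbf E_pe^{-rZ_p}\le\min\{sr,\ \xi e^{-r/s}\}\le\sqrt{s\xi r}\,e^{-r/(2s)}.$$
By convexity, $e^{-r}-e^{-\Psi(r)}\le e^{-r}(\Psi(r)-r)$. Now apply the identity $\ln z=\int_0^\infty(e^{-r}-e^{-rz})\,dr/r$ to get
$$\mathbf E_p\ln Z_p\le\int_0^\infty e^{-r}(\Psi(r)-r)\frac{dr}r+\sqrt{s\xi}\int_0^\infty r^{-1/2}e^{-r/(2s)}\,dr.$$
By the same identity, the first term equals $\frac1s-1+\frac1t\sum_E\ln(1+\beta_E)$. The second equals $s\sqrt{2\pi\xi}$. ∎

**The reduction.** Let $m=M^2+m_0$, where $m_0$ is a large constant depending on $c$ and $\eta$. Put $D=qm$ and $k=m|U|=tD$. We work in the $k$-dimensional space $\mathbb R^U\otimes\mathbb R^m$.

For each set $E$, independently draw a Haar-random matrix from $SO(D)$, and regard its columns as an orthonormal basis of $\mathbb R^E\otimes\mathbb R^m$. We call these $D$ unit vectors the *block* of $E$. The blocks together give unit vectors $e_1,\dots,e_n$, where $n=MD$. Let $G$ be their Gram matrix, and set $K=cG$.

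In a Yes instance, the blocks of a partition form an orthonormal basis of the whole space. Hence $f(A^*)=k\ln(1+c)$.

**Lemma 11.** *In a No instance, every fixed index set $A$ of size $k$ satisfies*
$$\frac1k\,\mathbf E f(A)\le C(c)+s\sqrt{2\pi\xi}+\frac{M\ln(D+1)}k,$$
*where the expectation is over the random bases.*

*Proof.* Suppose $A$ contains $y_ED$ indices from the block of $E$, so that $\sum_Ey_E=t$. Put
$$x_E=\frac{y_E}{s-(s-1)y_E}\le y_E,\qquad\beta_E=(s-1)x_E.$$
Then $y_E=sx_E/(1+\beta_E)$ and $1-y_E=(1-x_E)/(1+\beta_E)$. It follows that
$$\mathrm{KL}(y_E\|x_E)=y_E\ln s-\ln(1+\beta_E).\tag{8}$$

Let $R$ contain each index in the block of $E$ independently with probability $x_E$. Over a whole block, the matrices $e_ie_i^\top$ sum to the projection onto $\mathbb R^E\otimes\mathbb R^m$. So for every choice of the bases, (4) gives
$$\mathbf E_R\det(I+K_R)=\prod_{p\in U}\Big(1+c\sum_{E\ni p}x_E\Big)^m=\prod_{p\in U}(sZ_p)^m,\tag{9}$$
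with $Z_p$ as in Lemma 10.

By the standard lower bound on a binomial probability, $R$ has the same block counts as $A$ with probability at least
$$\pi_A=(D+1)^{-M}\exp\Big(-D\sum_E\mathrm{KL}(y_E\|x_E)\Big).$$
Any $j$ fixed vectors of a block span a uniformly random $j$-dimensional subspace of that block's space. The expectation of $\det(I+K_S)$ over the bases therefore depends only on the block counts of $S$. Averaging (9) over the bases gives
$$\pi_A\cdot\mathbf E\det(I+K_A)\le\prod_{p\in U}(sZ_p)^m.$$

Take logarithms, apply Jensen's inequality, divide by $k=m|U|=tD$, and use (8):
$$\frac1k\,\mathbf Ef(A)\le2\ln s+\mathbf E_p\ln Z_p-\frac1t\sum_E\ln(1+\beta_E)+\frac{M\ln(D+1)}k.$$
Lemma 10 applies because $x_E\le y_E$. Together with (2), it gives the claim. ∎

**Proof of Theorem 3.** Choose $\xi$ so that $s\sqrt{2\pi\xi}\le\eta/4$. Since $M\le\sqrt D$ and $k\ge D$, a large $m_0$ ensures $M\ln(D+1)/k\le\eta/4$. In a No instance, Lemma 11 then gives $\mathbf Ef(A)\le k(C(c)+\eta/2)$ for every fixed $A$.

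To control all sets at once, we use concentration of measure (Meckes 2019, Theorem 5.17). Suppose a function of independent Haar-random matrices in $SO(D)$ is $\ell$-Lipschitz in the Euclidean norm of all their entries. Then it exceeds its mean by $z$ with probability at most $\exp(-(D-2)z^2/(24\ell^2))$.

Here $f(A)=\ln\det(I+cB^\top B)$, where $B$ is the $k\times k$ matrix with columns $e_i$, $i\in A$. The gradient in $B$ is $2cB(I+cB^\top B)^{-1}$. Its singular values have the form $2c\tau/(1+c\tau^2)\le\sqrt c$, so we may take $\ell=\sqrt{ck}$.

There are at most $n^k\le D^{2k}$ sets $A$. Hence, for large $m_0$,
$$\Pr\big[f(A^*)>k(C(c)+3\eta/4)\big]\le\exp\Big(2k\ln D-\frac{(D-2)\eta^2k}{384c}\Big)\le\frac1{100}.$$
The bases can be sampled to polynomially many bits in polynomial time. By the Lipschitz bound, this changes every $f(A)$ by $o(1)$. The gap statement follows.

Given $\epsilon$, choose a rational $c$ and a small $\eta$ with $C(c)+\eta<(\rho+\epsilon/2)(\ln(1+c)-\eta)$. An algorithm with expected ratio $\rho+\epsilon$ attains ratio $\rho+\epsilon/2$ with probability at least $\epsilon/2$. Repeating it $O(1/\epsilon)$ times would distinguish the two cases.

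For the squared exponential kernel, keep the points $e_i$. Put $\gamma=1/k^2$, $h^2=2/\gamma$, and $\sigma^{-2}=ce^\gamma/\gamma$. Then
$$\sigma^{-2}\Sigma_{ij}=\frac c\gamma e^{\gamma G_{ij}}=\frac c\gamma+cG_{ij}+\Gamma_{ij},\qquad|\Gamma_{ij}|\le c\gamma.$$
The matrix $\Gamma$ is a nonnegative combination of entrywise powers of $G$, so it is positive semidefinite. For $|A|=k$ we obtain
$$K_A\ \preceq\ \sigma^{-2}\Sigma_A\ \preceq\ K_A+ck^2\,\mathbf 1\mathbf 1^\top+\frac ck I.$$
Changing the kernel thus increases each value by an amount between $0$ and $\ln(1+ck^3)+c=o(k)$, which preserves the gap. ∎

**Proof of Corollary 4.** Use the Gram matrix $G$ from the reduction. In a Yes instance, some set has $\det(G_A)=1$, or at least $1/2$ after rounding the vectors. In a No instance, with high probability every set of size $k$ has
$$\det(G_A)\le c^{-k}\det(I+cG_A)\le\exp\big(k(C(c)-\ln c+\eta)\big).$$
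Now $C(c)-\ln c=\ln\frac s{s-1}-1+\frac1s$ tends to $-1$ as $s\to\infty$. It suffices to take $c$ large and $\eta$ small. For D-optimal design, note that $d=k$ and $\det(\sum_{i\in A}e_ie_i^\top)=\det(G_A)$. ∎

### The constant and the greedy example

**The value of $\rho$.** For $r\in(3/4,1)$, let
$$g_r(s)=2\ln s-1+1/s-r\ln(s^2-s+1).$$
Then $g_r(1)=0$, and for $s\ge1$ the derivative $g_r'(s)$ has the sign of $(1-r)s^2-s+1$. Hence $\rho\ge r$ if and only if $g_r(s_r)\ge0$ at the larger root $s_r=\frac{1+\sqrt{4r-3}}{2(1-r)}$.

For $r=0.786$, we have $s_r\approx3.2231$ and $g_r(s_r)\approx0.0004$. For $r=0.787$, we have $s_r\approx3.2505$ and $g_r(s_r)\approx-0.0017$. Thus $0.786\le\rho<0.787$. The infimum in (2) is attained, since the ratio tends to $1$ as $c\to0$ and as $c\to\infty$.

**Proof of Proposition 5.** Let $k$ be a large power of two, and let $h_0,\dots,h_{k-1}$ be an orthonormal basis of $\mathbb R^k$ with entries $\pm1/\sqrt k$. Define
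$$a_0=10,\qquad a_{j+1}=a_j-\frac{10}k\cdot\frac{a_j}{1+a_j}.$$
The instance consists of the vectors $\sqrt{a_j}\,h_j$ and the $k$ coordinate vectors scaled by $\sqrt{10}$. The latter give $f(A^*)\ge k\ln11$.

After the first $j$ vectors of the former kind are selected, every coordinate vector has posterior variance exactly $a_j$. Greedy may therefore select all the vectors $\sqrt{a_j}\,h_j$. An arbitrarily small shortening of the coordinate vectors forces it to do so.

The sequence $(a_j)$ is decreasing and convex. It is Euler's scheme for $a'=-10a/(1+a)$ on $[0,1]$, so $a_k$ tends to the root of $a+\ln a=\ln10$, which is below $1.75$. Bounding the sequence by its chord, the greedy value divided by $k$ is at most
$$\int_0^1\ln(11-8.25x)\,dx+o(1)=\frac{11\ln11-2.75\ln2.75}{8.25}-1+o(1).$$
For large $k$ this is below $1.8601<0.776\ln11$. ∎
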